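# A Short Convergence Proof for Robust Pull-based Epidemic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Pull-based Epidemic Learning (RPEL), due to El Mrini, Farhadkhani and Guerraoui, tolerates Byzantine nodes without a server while each node contacts only a few random peers. Its convergence theorem rests on an earlier analysis that couples model drift with momentum drift and then builds a Lyapunov function. We give a short, self-contained proof that needs neither step. In a mean-square norm taken over the whole run, momentum is a linear map of norm at most one. One scalar inequality then bounds the disagreement between honest nodes, and the standard descent inequality finishes the argument. We recover the theorem for every honest node, with its numerical constants, after correcting two misprinted exponents.

## 1 Introduction

In collaborative learning, nodes with different data train a common model, and some of them may send arbitrary messages. The usual defense combines robust aggregation with local momentum (Karimireddy et al., 2021; Allouah et al., 2023). With a trusted server, all honest gradients are evaluated at the same point. Without one, honest models drift apart, and attackers can exploit their disagreement.

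El Mrini et al. (2025) showed that this defense still works when each node pulls models from a small random set of peers. They derive two inequalities for one round of communication, and then invoke the proof of Theorem 1 of Farhadkhani et al. (2023), where most of the work lies.

The difficulty is a feedback loop: different models give different gradients, hence different momenta, which separate the models again. We measure this loop over the entire run. Momentum cannot amplify a discrepancy in that measure, a local step amplifies it by at most $1+\eta L$, and communication shrinks it by a factor $r<1$. The loop is therefore controlled as soon as $(1+\eta L)r<1$.

**Contributions.**

- **A direct proof.** We prove Theorem 5.6 of El Mrini et al. (2025) from one identity for the local step. Its deviation from the honest average controls disagreement, and its average gives descent. The only non-elementary input is Hoeffding's tail bound.
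- **The algorithm as stated.** The original proof simplifies the sampling by not requiring a node to keep its own model. We handle the actual protocol at no extra cost.
- **A wider range.** The argument gives a bound whenever $\sqrt\kappa+\sqrt\nu<1$, where $\kappa$ measures aggregation error and $\nu$ sampling error. The original analysis needs $\kappa+\nu<1/6$.

## 2 Related Work

**Byzantine distributed learning.** Karimireddy et al. (2021) showed that momentum reduces the noise attackers can hide in. The robustness criterion below is from Allouah et al. (2023). Recent server-based analyses use a Lyapunov function (Ruan et al., 2026) or a reduction to inexact gradients (Gaucher et al., 2026). Otsuka et al. (2026, Appendix C.1) follow the point that the average honest momentum would have reached. Our reference point $z^t$ is its peer-to-peer counterpart.

**Robust decentralized learning.** The closest analysis is that of Farhadkhani et al. (2023), who introduced the two-inequality $(\alpha,\lambda)$-reduction criterion. Both El Mrini et al. (2025) and Gaucher et al. (2025) obtain their optimization guarantees through it. Our Lemma 5.2 is an in-expectation form of the one-inequality criterion that Gaucher et al. (2025) call $r$-robustness. We derive convergence from it directly.

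**Epidemic Learning.** De Vos et al. (2023) introduced learning by pushing models to random peers, and RPEL is a robust pull variant. Our count of sampled attackers is the same tail-and-union bound as in Allouah et al. (2024) and El Mrini et al. (2025).

**Proof techniques.** Bounding a feedback loop through trajectory norms is the small-gain method, used in optimization by Nedić et al. (2017) and Hu and Lessard (2017). The shifted iterate in Lemma A.2 is standard for the heavy-ball method (Ghadimi et al., 2015; Yang et al., 2016). Our contribution is the decomposition that lets these tools replace the coupled drift analysis.

## 3 Problem Statement

### 3.1 Setting

There are $n$ nodes. The honest ones form a set $\mathcal H$ of size $h=n-b$, with $b<n/2$. Honest node $i$ has loss $f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}[\ell(x,\xi)]$ on $\mathbb R^d$, and the objective is

$$F=\frac1h\sum_{i\in\mathcal H}f_i .$$

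All honest nodes start at $x^0$, and $\Delta=F(x^0)-\inf F$ is finite. We exclude the trivial case $\Delta=0$. A bar denotes an average over $\mathcal H$, or over a set given as a subscript.

### 3.2 Threat model

The adversary controls the other $b$ nodes. It sees the whole execution so far, including the current models and peer samples, and may send a different vector to each recipient.

**Definition 3.1.** An algorithm is $(b,\varepsilon)$-resilient if the output $\hat x_i$ of each honest node satisfies $\mathbb E\|\nabla F(\hat x_i)\|^2\le\varepsilon$.

### 3.3 Communication model

Rounds are synchronous. In round $t$, honest node $i$ draws a uniform set $S_i^t$ of $s$ other nodes. All peer samples and data samples are fresh and mutually independent.

## 4 Robust Epidemic Learning

### 4.1 Algorithm

RPEL takes a step size $\eta>0$, a momentum coefficient $\beta\in[0,1)$ and an aggregation rule $\mathcal R$.

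> **Algorithm 1 (RPEL).** Set $x_i^0=x^0$ and $m_i^{-1}=0$. For $t=0,\dots,T-1$, each honest node $i$:
>
> 1. draws $\xi_i^t\sim\mathcal D_i$ and computes $g_i^t=\nabla\ell(x_i^t,\xi_i^t)$;
> 2. sets $m_i^t=\beta m_i^{t-1}+(1-\beta)g_i^t$ and $y_i^t=x_i^t-\eta m_i^t$;
> 3. pulls a vector from each $j\in S_i^t$, which equals $y_j^t$ if $j$ is honest;
> 4. applies $\mathcal R$ to $y_i^t$ and these $s$ vectors to obtain $x_i^{t+1}$.
>
> The output $\hat x_i$ is uniform among $x_i^1,\dots,x_i^T$.

### 4.2 Effective adversarial fraction

Let $b_i^t$ count the attackers in $S_i^t$. For an integer $\hat b$, let $\Gamma$ be the event that $b_i^t\le\hat b$ for all $i\in\mathcal H$ and $t<T$. Given $p<1$, the sampling condition of El Mrini et al. (2025) is

$$\frac bn<\frac{\hat b}{s+1}<\frac12,\qquad s\ge\min\left\{n-1,\ D\Big(\frac{\hat b}s,\frac b{n-1}\Big)^{-1}\ln\frac{Th}{1-p}\right\},\tag{1}$$

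where $D(a,\mu)=a\ln\frac a\mu+(1-a)\ln\frac{1-a}{1-\mu}$.

**Lemma 4.1.** *Under (1), $\mathbb P(\Gamma)\ge p$.*

From now on, $\mathbb E$ is conditional on the counts $(b_i^t)$, fixed at any possible value in $\Gamma$. It averages over the data and, as in the original analysis, over which peers are drawn. Our bounds are uniform in the counts. They therefore hold with probability at least $p$, and also conditionally on $\Gamma$ alone.

## 5 Theoretical Analysis

### 5.1 Single iteration reduction

Put $\hat h=s+1-\hat b$. Condition (1) gives $2\le\hat h\le h$.

**Definition 5.1** (Allouah et al., 2023). The rule $\mathcal R$ is $(s,\hat b,\kappa)$-robust if all inputs $v_1,\dots,v_{s+1}$ and all index sets $U$ of size $\hat h$ satisfy

$$\|\mathcal R(v_1,\dots,v_{s+1})-\bar v_U\|^2\le\frac\kappa{\hat h}\sum_{j\in U}\|v_j-\bar v_U\|^2 .$$

Define

$$\nu=\frac{h-\hat h}{(h-1)\hat h},\qquad r=\sqrt\kappa+\sqrt\nu .$$

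Let $\mathbb E_t$ condition further on everything that precedes the peer sampling of round $t$.

**Lemma 5.2.** *If $\mathcal R$ is $(s,\hat b,\kappa)$-robust, then on $\Gamma$, for each $t<T$,*

$$\frac1h\sum_{i\in\mathcal H}\mathbb E_t\|x_i^{t+1}-\bar y^t\|^2\le\frac{r^2}h\sum_{i\in\mathcal H}\|y_i^t-\bar y^t\|^2 .$$

### 5.2 Convergence rates

The assumptions are those of the original theorem. They hold for all $i\in\mathcal H$ and $x\in\mathbb R^d$.

**Assumption 5.3** (Smoothness). $\nabla f_i$ is $L$-Lipschitz.

**Assumption 5.4** (Noise). For $\xi\sim\mathcal D_i$, the vector $\nabla\ell(x,\xi)-\nabla f_i(x)$ has mean zero and second moment at most $\sigma^2$.

**Assumption 5.5** (Heterogeneity). $\frac1h\sum_{i\in\mathcal H}\|\nabla f_i(x)-\nabla F(x)\|^2\le G^2$.

We also keep the original constants:

$$\alpha=6(\kappa+\nu),\qquad\lambda=\kappa+\frac\nu h,\qquad c_0=12\Delta,\qquad c_1=\frac{18\alpha(1+\alpha)}{(1-\alpha)^2},$$

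$$c_2=72L\Big(\frac3h+2c_1+\frac{9\lambda}2(2c_1+3)\Big),\qquad c_3=6\Big(6c_1+\frac{9\lambda}2(4c_1+9)\Big).$$

Write $A=c_2\sigma^2+\frac{432L\sigma^2}{Th}$ and $B=9c_1nL^2(\sigma^2+G^2)$. A fraction with zero denominator is read as $+\infty$.

**Theorem 5.6** (Convergence of Algorithm 1). *Suppose that Assumptions 5.3–5.5 and (1) hold, that $\mathcal R$ is $(s,\hat b,\kappa)$-robust, and that $\alpha<1$. Take*

$$\eta=\min\left\{\frac1{12L},\ \sqrt[3]{\frac{c_0}{TB}},\ \sqrt{\frac{c_0}{TA}}\right\},\qquad 6\eta L\le1-\beta\le12\eta L .$$

*Then on $\Gamma$, hence with probability at least $p$, every $i\in\mathcal H$ satisfies*

$$\frac1T\sum_{t=0}^T\mathbb E\|\nabla F(x_i^t)\|^2\le2\sqrt{\frac{c_0A}T}+2\sqrt[3]{\frac{c_0^2B}{T^2}}+\frac{12Lc_0}T+c_3G^2 .$$

*The statement remains true with $c_1$ lowered to $18\alpha$ and $\lambda$ to $0$ throughout.*

**Corollary 5.7.** *If moreover $\kappa=O(\hat b/(s+1))$, then with probability at least $p$, Algorithm 1 tuned with the lowered constants is $(b,\varepsilon)$-resilient. Up to terms of order $T^{-2/3}$,*

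$$\varepsilon=O\left(\sqrt{\frac{\hat b+1}{s+1}\cdot\frac{L\Delta\sigma^2}T}+\frac{\hat b+1}{s+1}G^2\right).$$

**Remark.** The original theorem leaves three conditions implicit: $\alpha<1$, the initialization, and $\beta=\sqrt{1-12\eta L}$. All come from the result of Farhadkhani et al. (2023) that it invokes. That $\beta$ is in our range, since $1-\beta=12\eta L/(1+\beta)$.

The printed statement also has $G^3$ for $G^2$, and $c_2L\sigma^2$ for $c_2\sigma^2$ although $c_2$ already contains $L$. Appendix B shows that both corrections are necessary. For $L,G\ge1$, our proof also gives the inequality exactly as printed.

### 5.3 Discussion

Theorem 5.6 follows by substituting numbers into the next bound, which does not assume $\alpha<1$.

**Proposition 5.8.** *Suppose that Assumptions 5.3–5.5 and (1) hold and that $\mathcal R$ is $(s,\hat b,\kappa)$-robust. Put $\theta=1-\beta$, and assume*

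$$\rho:=(1+\eta L)r<1,\qquad q:=\frac{\eta L}\theta<\frac12 .$$

*Let $K=\frac\rho{1-\rho}(G+\sigma\sqrt\theta)$. Then on $\Gamma$, for every $i\in\mathcal H$,*

$$\left(\frac1{T+1}\sum_{t=0}^T\mathbb E\|\nabla F(x_i^t)\|^2\right)^{1/2}\le\frac1{1-2q}\left(\sqrt{\frac{2\Delta}{\eta(T+1)}}+\sigma\sqrt{\frac\theta h}+K\right)+\eta L\sqrt h\,K .$$

The four terms are the optimization error, the averaged noise, the bias caused by communication, and the cost of singling out one node. Whenever $r<1$, both conditions hold for small $\eta$ with $\theta=6\eta L$.

## 6 Conclusion

The convergence of RPEL follows from three facts: communication contracts toward the honest mean, momentum amplifies no trajectory, and momentum damps noise. The proof of Proposition 5.8 uses the communication step only through Lemma 5.2. It therefore applies to any protocol with the same contraction property.

## A Proofs

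### A.1 Notations

For the analysis, we also carry out steps 1 and 2 of Algorithm 1 at $t=T$. For a random family $u=(u_i^t)$ indexed by $i\in\mathcal H$ and $0\le t\le T$, define the norm

$$\|u\|_T=\left(\frac1{(T+1)h}\sum_{t=0}^T\sum_{i\in\mathcal H}\mathbb E\|u_i^t\|^2\right)^{1/2}.$$

A single sequence, such as the average $\bar u$ or one node's trajectory $u_i$, is viewed as a family that is the same at all nodes. Then

$$\|u\|_T^2=\|\bar u\|_T^2+\|u-\bar u\|_T^2,\qquad\|u_i\|_T\le\sqrt h\,\|u\|_T .\tag{2}$$

All norms below are finite, by induction on $t$ using Lemma 5.2 and Assumptions 5.3–5.4.

With $\theta=1-\beta$, the momenta are $m=Mg$, where $M$ is the linear map

$$(Mu)_i^t=\theta\sum_{k=0}^t\beta^ku_i^{t-k}.$$

The gradient noise is $\zeta_i^t=g_i^t-\nabla f_i(x_i^t)$.

### A.2 Useful lemmas

**Lemma A.1.** *Every family satisfies $\|Mu\|_T\le\|u\|_T$. Moreover, $\|M\zeta\|_T\le\sigma\sqrt\theta$ and $\|M\bar\zeta\|_T\le\sigma\sqrt{\theta/h}$.*

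*Proof.* Delaying a family and padding it with zeros does not increase its norm. The map $M$ combines delays with nonnegative weights of sum at most one, which proves the first claim.

The data are independent of the counts. Given the past, the $\zeta_i^t$ are thus centered and independent across nodes, so they are orthogonal for distinct pairs $(i,t)$. Hence $\mathbb E\|(M\zeta)_i^t\|^2\le\theta^2\sigma^2/(1-\beta^2)\le\theta\sigma^2$. Averaging the noise over nodes divides this bound by $h$. ∎

**Lemma A.2.** *Let $z^0=x^0$ and $a^t=\nabla F(z^t)$, and suppose that*

$$z^{t+1}=z^t-\eta\big((Ma)^t+v^t\big),\qquad0\le t\le T,$$

*for an arbitrary square-integrable sequence $v$. If $q=\eta L/\theta<1/2$, then*

$$(1-2q)\|a\|_T\le\sqrt{\frac{2\Delta}{\eta(T+1)}}+\|v\|_T .$$

*Proof.* Put $w^t=z^t-\frac{\eta\beta}\theta(Ma)^{t-1}$, with $(Ma)^{-1}=0$. The relation $(Ma)^t-\beta(Ma)^{t-1}=\theta a^t$ gives

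$$w^0=x^0,\qquad w^{t+1}=w^t-\eta(a^t+v^t).$$

Since $F$ is $L$-smooth and $\eta L\le1$,

$$\begin{aligned}F(w^{t+1})-F(w^t)&\le-\eta\langle\nabla F(w^t),a^t+v^t\rangle+\tfrac\eta2\|a^t+v^t\|^2\\&=-\tfrac\eta2\|\nabla F(w^t)\|^2+\tfrac\eta2\|a^t+v^t-\nabla F(w^t)\|^2 .\end{aligned}$$

Sum over $0\le t\le T$, use $F(w^{T+1})\ge\inf F$, and take expectations and square roots:

$$\|\nabla F(w)\|_T\le\sqrt{\frac{2\Delta}{\eta(T+1)}}+\|v\|_T+\|a-\nabla F(w)\|_T .$$

By Lemma A.1, the last term is at most $L\|z-w\|_T\le q\|a\|_T$. For the same reason, the left side is at least $(1-q)\|a\|_T$. ∎

### A.3 Proof of Lemma 5.2

Write $u_j=y_j^t-\bar y^t$ and $V=\frac1h\sum_{j\in\mathcal H}\|u_j\|^2$.

Pick a uniform honest node $I$. Given the counts and the past, its honest peers form a uniform subset of $\mathcal H\setminus\{I\}$ of size $s-b_I^t\ge\hat h-1$. Choose $\hat h-1$ of them uniformly and add $I$ itself. Because $I$ is uniform, the resulting set $U$ is a uniform $\hat h$-subset of $\mathcal H$.

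Apply robustness to $U$ and bound the variance by the second moment. Whatever the attackers send,

$$\|x_I^{t+1}-\bar y^t\|\le\Big(\frac\kappa{\hat h}\sum_{j\in U}\|u_j\|^2\Big)^{1/2}+\|\bar u_U\| .$$

The first term has mean square $\kappa V$. Since $\sum_ju_j=0$, the average of $\langle u_j,u_k\rangle$ over $j\ne k$ is $-V/(h-1)$. The second term therefore has mean square

$$\frac V{\hat h}-\frac{\hat h-1}{\hat h}\cdot\frac V{h-1}=\nu V .$$

By Minkowski's inequality, the left side has mean square at most $(\sqrt\kappa+\sqrt\nu)^2V$. ∎

### A.4 Proof of Proposition 5.8

Set $z^0=x^0$, $z^{t+1}=\bar y^t$ and $a^t=\nabla F(z^t)$. Split the stochastic gradients as $g=a+\delta+\gamma+\zeta$, where

$$\delta_i^t=\nabla f_i(x_i^t)-\nabla f_i(z^t),\qquad\gamma_i^t=\nabla f_i(z^t)-\nabla F(z^t).$$

The assumptions give $\|\delta\|_T\le L\|x-z\|_T$, $\|\gamma\|_T\le G$ and $\bar\gamma=0$. The local step $y=x-\eta Mg$ becomes

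$$y=z-\eta(Ma+e),\qquad e:=\frac{z-x}\eta+M\delta+M\gamma+M\zeta .\tag{3}$$

Put $P=(1/\eta+L)\|x-z\|_T$. Lemma A.1 and (2) give

$$\|e\|_T\le P+G+\sigma\sqrt\theta,\qquad\|\bar e\|_T\le P+\sigma\sqrt{\theta/h}.\tag{4}$$

**Disagreement.** Neither $z$ nor $a$ depends on the node, so (3) gives $y-\bar y=-\eta(e-\bar e)$. Summing Lemma 5.2 over rounds and using $x_i^0=z^0$, we get

$$\|x-z\|_T\le r\|y-\bar y\|_T\le r\eta\|e\|_T .$$

By (4), $P\le\rho(P+G+\sigma\sqrt\theta)$, that is, $P\le K$.

**Descent.** Averaging (3) over nodes gives $z^{t+1}=z^t-\eta((Ma)^t+\bar e^t)$. By Lemma A.2 and (4),

$$(1-2q)\|a\|_T\le\sqrt{\frac{2\Delta}{\eta(T+1)}}+\sigma\sqrt{\frac\theta h}+K .$$

Finally, smoothness and (2) give, for each honest $i$,

$$\|\nabla F(x_i)\|_T\le\|a\|_T+L\sqrt h\,\|x-z\|_T\le\|a\|_T+\eta L\sqrt h\,K .$$

The last two displays prove the proposition. ∎

### A.5 Proof of Theorem 5.6

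We have $q\le1/6$, $\eta L\le1/12$ and $r^2\le2(\kappa+\nu)=\alpha/3<1/3$. Hence $\rho<1$ and

$$\frac\rho{1-\rho}\le\frac r{12/13-1/\sqrt3}\le3r,\qquad\text{so}\qquad K^2\le6\alpha(G^2+\theta\sigma^2)\le\frac{c_1}3(G^2+\theta\sigma^2).$$

Square Proposition 5.8, using the Cauchy–Schwarz bound $(u_1+u_2+u_3+u_4)^2\le2u_1^2+4u_2^2+8u_3^2+8u_4^2$:

$$\|\nabla F(x_i)\|_T^2\le\frac{9\Delta}{\eta(T+1)}+\frac{9\theta\sigma^2}h+(18+8h\eta^2L^2)K^2 .$$

Multiply by $(T+1)/T$, bounding this factor by $2$ in all terms but the first. Since $\theta\le12\eta L\le1$,

$$\begin{aligned}\frac1T\sum_{t=0}^T\mathbb E\|\nabla F(x_i^t)\|^2&\le\frac{9\Delta}{\eta T}+72L\Big(\frac3h+2c_1\Big)\sigma^2\eta+6c_1hL^2(\sigma^2+G^2)\eta^2+12c_1G^2\\&\le\frac{c_0}{\eta T}+A\eta+B\eta^2+c_3G^2 .\end{aligned}$$

The choice of $\eta$ gives $A\eta\le\sqrt{c_0A/T}$, $B\eta^2\le\sqrt[3]{c_0^2B/T^2}$, and

$$\frac{c_0}{\eta T}\le\frac{12Lc_0}T+\sqrt[3]{\frac{c_0^2B}{T^2}}+\sqrt{\frac{c_0A}T}.$$

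This proves the bound on $\Gamma$, and Lemma 4.1 gives the probability.

We used only $c_1\ge18\alpha$ and $\lambda\ge0$, which proves the theorem's last sentence. The argument also works with any larger $A$, which gives the printed inequality when $L,G\ge1$. ∎

### A.6 Proof of Corollary 5.7

Let $\tau=(\hat b+1)/(s+1)$. Both $\nu$ and $1/h$ are at most $1/\hat h\le2/(s+1)$, so $\alpha=O(\tau)$. With $c_1=18\alpha$ and $\lambda=0$, we get $A=O(L\sigma^2\tau)$ and $c_3=O(\tau)$. The left side of Theorem 5.6 is at least $\mathbb E\|\nabla F(\hat x_i)\|^2$, and the claim follows. ∎

### A.7 Proof of Lemma 4.1

If $b=0$ or $s=n-1$, then (1) gives $b<\hat b$, so $\Gamma$ is certain.

Otherwise we use Hoeffding (1963, Theorems 1 and 4). If $X$ counts the marked items in $s$ draws without replacement from a population with marked fraction $\mu$, then $\mathbb P(X\ge as)\le e^{-sD(a,\mu)}$ for $\mu<a<1$.

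Take $a=\hat b/s$ and $\mu=b/(n-1)$. By (1), $1>a>\frac bn\cdot\frac{s+1}s\ge\mu$, and $\mathbb P(b_i^t>\hat b)\le(1-p)/(Th)$. A union bound over the $Th$ pairs $(i,t)$ finishes the proof. ∎

## B Discussion

This appendix explains why the two printed exponents must be corrected. It is not used in the proofs.

Take $b=0$, $\hat b=1$, $s=n-1$ and $x^0=0$, and let $\mathcal R$ be the coordinate-wise trimmed mean. This rule is $(n-1,1,\kappa)$-robust with $\kappa=O(1/n)$ in every dimension (Allouah et al., 2023). Fix $n$ large enough that $\alpha<1$.

**The power of $G$.** Let $d=1$ and $\sigma=0$. Take $f_1(x)=Lx^2/2+nLx$ and $f_i(x)=Lx^2/2$ for $i\ge2$, so that $G=L\sqrt{n-1}$. In each round, $n-1$ inputs are zero, so every model stays at $0$ for all $\eta$ and $\beta$. The squared gradient of $F$ there is $L^2$. As $T\to\infty$, a bound ending in $c_3G^3$ would give $L^2\le c_3L^3(n-1)^{3/2}$, which fails for small $L$.

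**The power of $L$.** An algorithm is zero-respecting if its queries vanish in every coordinate where all earlier stochastic gradients vanish. Arjevani et al. (2023, Theorem 1, extended to sample gradients in Section 5) prove the following for universal constants $c,c'>0$. If $\epsilon\le c'\sqrt{L\Delta}$, there is an $L$-smooth instance, with initial gap at most $\Delta$ and noise variance at most $\sigma^2$, on which every zero-respecting algorithm needs $c\Delta L\sigma^2/\epsilon^4$ queries to reach $\mathbb E\|\nabla F\|\le\epsilon$.

RPEL with the trimmed mean is zero-respecting for all $\eta$ and $\beta$, and makes $nT$ queries. Give every node this instance, with gap at most $1$ and $L=\sigma^2=1/T$. Then $G=0$, and the expected squared gradient at the output is $\Omega(T^{-3/2})$. With $c_2L\sigma^2$ in place of $c_2\sigma^2$, the upper bound would be $O(T^{-5/3})$, a contradiction for large $T$.
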